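# Complete axiomatizations of conditional strong independence for sets of probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all inference rules obeyed by conditional strong independence, understood as the requirement that each conditional credal set be the convex hull of product distributions. Statements refer to disjoint sets of finite-valued variables, whose numbers of values are not fixed in advance. We treat (1) closed convex credal sets with positive lower probabilities and, under regular conditioning, (2) convex credal sets and (3) finitely generated credal sets. For each class we give rules such that a collection of statements is exactly the collection of strong independences of some credal set if and only if it is closed under the rules. The three systems are distinct, and none can be replaced by rules with a bounded number of antecedents. In each class the implication problem is PSPACE-complete, whereas for stochastic independence it is undecidable.

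**Keywords:** Strong independence; Credal sets; Graphoid properties; Complete axiomatization; Implication problem

## 1. Introduction

In this paper we characterize the patterns of conditional strong independence that a credal set can display. Strong independence is the most widely used concept of independence for sets of probabilities, and it underlies much of the theory of credal networks [1,2,10].

Concepts of independence are usually compared through the graphoid properties [4,5,11]. Cozman [3] showed that strong independence satisfies Symmetry, Decomposition and Weak Union, and that it fails Contraction and Intersection even with positive lower probabilities. So the calculus of stochastic independence cannot be used with it, and one would like to know what takes its place. For stochastic independence the corresponding question has discouraging answers: there is no finite complete set of rules [15], and implication is undecidable [8,9].

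We answer the question for three classes of credal sets, with statements over disjoint sets of finite-valued variables. In each class Symmetry, Decomposition and Weak Union become complete once the following rules, defined later, are added.

| Credal sets | Additional rules | Result |
|---|---|---|
| closed, convex, with positive lower probabilities | Refinement, Transfer | Theorem 2 |
| convex | Chain | Theorem 4 |
| finitely generated | Descent | Theorem 5 |

As a consequence, an implication that fails in one of these classes already fails there with at most four values per variable, and with binary variables in the first class. Implication is decidable, and in fact PSPACE-complete, in all three (Theorem 6). None of them has a finite axiomatization (Theorem 7).

Section 2 collects terminology and two tools. Section 3 deals with positive lower probabilities, and Section 4 allows them to be zero. Section 5 studies the implication problem, and Section 6 concludes.

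## 2. Basics: strong independence and its models

Let $N$ be a set with $n$ elements, indexing variables $X_i$ with finitely many values. For $T\subseteq N$ we write $X_T$ for the corresponding tuple and $x_T$ for a configuration of it. We often drop braces, writing $c$ for $\{c\}$ and $ab$ for $\{a,b\}$. The point mass at $x$ is $\delta_x$.

A *credal set* $\mathbb K$ is here a nonempty convex set of distributions for $X_N$. It is *finitely generated* if it is a polytope. It is *positive* if it is closed and every configuration has positive lower probability. We use regular conditioning: $\mathbb K(X_T|x_C)$ collects $p(X_T|x_C)$ for all $p\in\mathbb K$ with $p(x_C)>0$.

It is convenient not to normalize. All cones in this paper are convex and contain zero. Let $K$ be the cone generated by $\mathbb K$. For disjoint $T$ and $C$, the *slice* $p[T|x_C]$ of a function $p$ is the function of $x_T$ obtained by fixing $x_C$ and summing out the other variables. The slices of the members of $K$ form a cone $K[T|x_C]$, which is generated by $\mathbb K(X_T|x_C)$.

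A *product along* $(A,B)$ is a function $f(x_A)g(x_B)$ with $f,g\ge0$. A function is *factorized* if it is a product of nonnegative functions of single variables. A cone *splits along* $(A,B)$ if it is generated by products along $(A,B)$.

A *statement* $\langle A,B|C\rangle$ consists of pairwise disjoint subsets of $N$, with $A$ and $B$ nonempty. Its *scope* is $A\cup B$ and its *conditioning set* is $C$. It *cuts* a pair $\{i,j\}$ if one element is in $A$ and the other in $B$. The statement *holds* in $\mathbb K$ if $K[A\cup B|x_C]$ splits along $(A,B)$ for every $x_C$.

This is conditional strong independence as defined in Ref. [3, Section 3.5]. Other conditional versions exist [6,10]. One of them asks each extreme point of the joint credal set to satisfy conditional stochastic independence [6]. That version, like complete independence, has the same implications as stochastic independence, so its implication problem is undecidable [9, Theorem 3].

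The *model* of $\mathbb K$ is the set of statements that hold in it. A *counterexample* to $(\Sigma,\sigma)$ is a credal set in which all statements of $\Sigma$ hold and $\sigma$ fails. We say that $\Sigma$ *implies* $\sigma$ in a class of credal sets if the class contains no counterexample, whatever the numbers of values of the variables.

Every model is closed under the following *basic rules* [3, Theorem 12].

**Symmetry:** $\langle A,B|C\rangle\Rightarrow\langle B,A|C\rangle$.

**Decomposition:** $\langle A,B\cup D|C\rangle\Rightarrow\langle A,B|C\rangle$.

**Weak Union:** $\langle A,B\cup D|C\rangle\Rightarrow\langle A,B|C\cup D\rangle$.

Together they give, for disjoint $T$ and $D$ such that $T$ meets both $A$ and $B$,
$$\langle A,B|C\rangle\Rightarrow\langle A\cap T,B\cap T|D\rangle\quad\text{if } C\subseteq D \text{ and } T\cup D\subseteq A\cup B\cup C.\tag{1}$$

Our first tool adapts the product construction of Geiger and Pearl [7].

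**Lemma 1.** *Fix one of the three classes. If it contains a counterexample to $(M,\sigma)$ for every $\sigma\notin M$, then $M$ is the model of a credal set in the class.*

**Proof.** Given $\mathbb K_1$ and $\mathbb K_2$ over variables $X_i^1$ and $X_i^2$, let $X_i=(X_i^1,X_i^2)$ and let $\mathbb K$ be the convex hull of all $p_1\otimes p_2$ with $p_j\in\mathbb K_j$. Each class is closed under this operation. The cone $K[T|x_C]$ is generated by the functions $q_1\otimes q_2$ with $q_j\in K_j[T|x_C^j]$, so it splits when both factors do.

Conversely, choose $x_C^2$ with positive upper probability. Summing out $X_T^2$ maps $K[T|x_C]$ onto $K_1[T|x^1_C]$ and preserves products; likewise with the indices exchanged. Hence the model of $\mathbb K$ is the intersection of the two models. Now combine one counterexample for each $\sigma\notin M$. If there is no such $\sigma$, take a single uniform distribution. □

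The second tool is a cone used in all our counterexamples. Let $S$ be the scope of the statement to be refuted, and put $s=|S|$ and $R=N\setminus S$. Suppose each $X_i$ with $i\in S$ has a binary component $Z_i$, possibly $X_i$ itself. For functions $h$ on $\{0,1\}^S$, with unit vectors $e_i$, and for $\kappa>0$, define
$$\varphi_\kappa(h)=\sum_{i\in S}h(e_i)-\kappa h(0),\qquad \Lambda_\kappa=\{h\ge0:\varphi_\kappa(h)\ge0\}.$$
The cone $\Lambda_\kappa$ is generated by the factorized functions $\delta_z$ ($z\neq0$) and $\delta_0+\kappa\delta_{e_i}$ ($i\in S$). Let $\xi$ collect all coordinates other than $z$. For a cone $\Lambda$, let $\Lambda^*$ consist of the functions $p(z,\xi)$ with $p(\cdot,\xi)\in\Lambda$ for every $\xi$. Then $\Lambda_\kappa^*$ is also generated by finitely many factorized functions.

**Lemma 2.** *If $S\not\subseteq T$, then $\Lambda_\kappa^*[T|x_C]$ contains every nonnegative function of $x_T$.*

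**Proof.** Take $i\in S\setminus T$, and extend $(x_T,x_C)$ to a full configuration $(z,\xi)$. If $z\ne0$, the slice of $\delta_z\otimes\delta_\xi$ is $\delta_{x_T}$. If $z=0$, the slice of $(\delta_0+\kappa\delta_{e_i})\otimes\delta_\xi$ is a positive multiple of $\delta_{x_T}$, whether $X_i$ is fixed or summed out. □

Finally, an *attachment* is a pair $(W,\iota)$ with $W\subseteq R$ and $\iota:W\to S$. A statement $\langle A',B'|C\rangle$ *sees* $W$ if $S\subseteq A'\cup B'$ and $W\subseteq A'\cup B'\cup C$. It *cuts* the attachment if it cuts $\{c,\iota(c)\}$ for some $c\in W$. For $J\subseteq W$ put $w_{\iota,J}(z)=\prod_{c\in J}3^{z_{\iota(c)}}$. When $J$ is nonempty,
$$w_{\iota,J}(0)=1,\qquad 1\le w_{\iota,J}\le3^n,\qquad s+2\le\sum_{i\in S}w_{\iota,J}(e_i)\le s+3^n.\tag{2}$$
We use these weights to build distributions whose slice on $S$ can leave $\Lambda_\kappa$ only when every variable in $W$ is observed.

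## 3. Positive credal sets

### 3.1. Refinement and Transfer

The first new rule is familiar for single distributions.

**Refinement:** $\langle A,B|C\rangle\wedge\langle A',B'|C\rangle\Rightarrow\langle A\cap A',B\cup B'|C\rangle$, if $A\cup B=A'\cup B'$ and $A\cap A'\neq\emptyset$.

Suppose $M$ is closed under Symmetry and Refinement. For disjoint $T$ and $C$, the sets $A$ with $\langle A,T\setminus A|C\rangle\in M$, together with $\emptyset$ and $T$, form an algebra. We call its atoms the *blocks* of $(T|C)$.

The second rule identifies conditioning sets that must give the same conditional credal sets. Fix a set $M$ of statements and a scope $S$. The *links* of $C\subseteq R$ are
$$L(C)=\{(c,i)\in C\times S:\text{no statement of } M \text{ with scope } S\cup c \text{ and conditioning set } C\setminus c \text{ cuts } \{c,i\}\}.$$
For a nonempty family $\mathcal F$ of subsets of $R$, put
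$$L(\mathcal F)=\bigcap_{C\in\mathcal F}L(C),\qquad \operatorname{core}(\mathcal F)=\{c:(c,i)\in L(\mathcal F)\text{ for some } i\}.$$
The core is contained in every member of $\mathcal F$, and it can only shrink as $\mathcal F$ or $M$ grows.

Let $\preceq^0$ be inclusion among subsets of $R$. Let $\preceq^{t+1}$ be the preorder generated by $\preceq^t$ and all pairs $(C,\operatorname{core}(\mathcal F))$, where $\mathcal F$ is the equivalence class of $C$ under $\preceq^t$. The limit $\preceq_S$ is the smallest preorder that contains inclusion and in which every equivalence class contains its own core. Write $\sim_S$ for its equivalence relation.

**Transfer:** $\langle A,B|C\rangle\Rightarrow\langle A,B|D\rangle$, if $C\sim_{A\cup B}D$.

As $\sim_S$ grows with $M$, Transfer is a family of ordinary inference rules.

**Example 1.** Suppose $\langle ab,c|d\rangle$ and $\langle ab,d|c\rangle$ are given. For $S=ab$ the set $cd$ has no links, so $cd\sim_S\emptyset$. Thus $\langle a,b|cd\rangle$ and $\langle a,b|\emptyset\rangle$ can be derived from each other, although Intersection is not available. □

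**Theorem 1.** *The model of a positive credal set is closed under Refinement and Transfer.*

**Proof.** Refinement: Conditional credal sets are compact, so a statement holds exactly when their extreme points are products. A distribution that is a product along $(A,B)$ and along $(A',B')$ is a product along $(A\cap A',B\cup B')$.

Transfer: Fix $S$, and let $x$ range over configurations of $X_R$. Let $f$ range over the functions of $X_S$ whose expectation has a unique maximizer in each of the finitely many sets $\mathbb K(X_S|x_C)$. These functions are dense, because the support function of a compact convex set is differentiable almost everywhere, and has a unique maximizer wherever it is differentiable [12, Section 25]. Define
$$u_C(f,x)=\max_{p\in\mathbb K}\mathbb E_p[f|x_C],\qquad \mathcal T_C=\{(f,p,x):\mathbb E_p[f|x_C]=u_C(f,x)\}.$$
Write $C\approx D$ if $u_C=u_D$ and $\mathcal T_C=\mathcal T_D$. By density, $C\approx D$ implies $\mathbb K(X_S|x_C)=\mathbb K(X_S|x_D)$ for all $x$. So it suffices to prove that $C\sim_SD$ implies $C\approx D$. For $C\subseteq D$ we have
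$$\mathbb E_p[f|x_C]=\sum_{x'}p(x'|x_C)\,\mathbb E_p[f|x'_D]\le\sum_{x'}p(x'|x_C)\,u_D(f,x'),\tag{3}$$
where $x'$ ranges over the configurations that agree with $x$ on $C$, and all weights are positive.

*Step 1: the preorder generated by $\subseteq$ and $\approx$ has $\approx$ as its equivalence relation.* Take a cyclic sequence $C_1,\dots,C_m,C_1$ in which each step is $\subseteq$ or $\approx$. Let $I=\bigcap_jC_j$. Fix $f$ and $x_I$, and consider only those $x$ that extend $x_I$.

By (3), $\max_xu_{C_j}(f,x)$ never decreases along the cycle, so it is constant. By (3) again, the set of maximizing $x$ never shrinks along the cycle, so it too is constant. Each coordinate outside $I$ is absent from some $C_j$, so this set is invariant under changes of that coordinate. It therefore contains every extension of $x_I$, and all $u_{C_j}$ coincide. Given this, (3) shows that $\mathcal T_{C_j}$ never shrinks along the cycle, so these sets coincide as well.

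*Step 2: each class $\mathcal F$ of $\approx$ has a least member.* Let $u$ and $\mathcal T$ be the objects shared by the members of $\mathcal F$. Call $c\in R$ *idle* if changing $x_c$ never affects $u(f,x)$ or membership of $(f,p,x)$ in $\mathcal T$. Every element missing from some member of $\mathcal F$ is idle. If $c$ is idle and $C\in\mathcal F$, then (3) gives $\mathbb E_p[f|x_{C\setminus c}]\le u(f,x)$, with equality exactly when $(f,p,x)\in\mathcal T$. Thus $C\setminus c\in\mathcal F$. So the set $C^*$ of non-idle elements is the least member of $\mathcal F$.

*Step 3: $C^*=\operatorname{core}(\mathcal F)$.* Suppose $c\in C^*\setminus\operatorname{core}(\mathcal F)$. Take $(f,p,x)\in\mathcal T$, let $x'$ differ from $x$ only at $c$, and put $v=p(X_S|x_{C^*})$ and $v'=p(X_S|x'_{C^*})$.

Fix $i\in S$. There is $C\in\mathcal F$ with $(c,i)\notin L(C)$. As $c\in C$, some statement $\langle A,(S\setminus A)\cup c\,|\,C\setminus c\rangle$ with $i\in A\subseteq S$ holds. Let $y$ agree with $x$ on $C^*$. Then $(f,p,y)\in\mathcal T$ and $\mathbb K(X_S|y_C)=\mathbb K(X_S|x_{C^*})$. Uniqueness of the maximizer shows that $p(X_S|y_C)=v$, and that $v$ is an extreme point of this set.

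Write $p(X_S,X_c|y_{C\setminus c})$ as a mixture of products $\alpha_k\otimes\beta_k$ from $\mathbb K(X_S,X_c|y_{C\setminus c})$, with $\alpha_k$ a distribution for $X_A$. Conditioning on $x_c$ expresses $v$ as a mixture of members of $\mathbb K(X_S|y_C)$, and by positivity no component disappears. Hence every $\alpha_k$ is the marginal $v_A$. Averaging over $y$, we find that $p(X_S,X_c|x_{C^*\setminus c})$ is $v_A$ times a function of the other variables. Therefore the ratio $v'/v$ does not depend on the value of $X_i$.

This holds for every $i\in S$, so $v'=v$. Since for all $f$ and $x$ some $p$ has $(f,p,x)\in\mathcal T$, we get $u(f,x')\ge u(f,x)$, and equality follows by symmetry. Then $(f,p,x')\in\mathcal T$. So $c$ is idle, a contradiction.

By these steps, the preorder of Step 1 contains inclusion and each of its classes contains its core. It therefore contains $\preceq_S$, as required. □

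### 3.2. Building counterexamples

The next lemma turns a combinatorial certificate into a credal set.

**Lemma 3.** *Let $\Sigma$ be a set of statements, let $\sigma=\langle A,B|E\rangle$ have scope $S$, and let $a\in A$ and $b\in B$. Suppose attachments $(W_0,\iota_0),\dots,(W_m,\iota_m)$ satisfy:*

- *(C1) $W_k\subseteq E$ if and only if $k=0$.*
- *(C2) Let $\tau\in\Sigma$ have conditioning set $C$ and see $W_k$. If $\tau$ cuts $(W_k,\iota_k)$, or if $k=0$ and $\tau$ cuts $\{a,b\}$, then $W_l\subseteq W_k\cup C$ for some $l>k$.*

*Then $(\Sigma,\sigma)$ has a positive, finitely generated counterexample with binary variables.*

**Proof.** Write $z$ for a configuration of $X_S$ and $x$ for one of $X_R$. Put $\Lambda=\Lambda_{s+1}$. Choose $1+1/s>\theta_0>\dots>\theta_m\ge1$ and define, with $|z|=\sum_iz_i$,
$$v_0(z)=2^{z_az_b}\theta_0^{|z|},\qquad v_k(z)=\theta_k^{|z|}\quad(k\ge1).$$
For $k<l$ we have $v_k\ge v_l>0$ and $\varphi_{s+1}(v_k-v_l)=s(\theta_k-\theta_l)>0$. So there is $t\in(0,1)$ such that
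$$v_k-tv_l\in\operatorname{int}\Lambda\quad\text{for all } k<l.\tag{4}$$

For $J\subseteq W_k$ put $h_{k,J}=\mu_k^{|J|}v_kw_{\iota_k,J}$. By (2), $v_kw_{\iota_k,J}$ is interior to $\Lambda$ when $J\neq\emptyset$. We can thus choose the positive numbers $\mu_m,\dots,\mu_0$, in this order, so large that for all nonempty $J\subseteq W_k$,
$$h_{k,J}+v_k\in\operatorname{int}\Lambda,\qquad h_{k,J}-th_{l,J'}\in\operatorname{int}\Lambda\quad(l>k,\ J'\subseteq W_l).\tag{5}$$
For each $k$ and each $y\in\{0,1\}^R$, define the strictly positive function
$$g_{k,y}(z,x)=h_{k,J}(z),\qquad\text{where } J=\{c\in W_k:x_c\neq y_c\}.$$

*Slices.* Take any statement $\tau$ with scope $S\cup D$, where $D\subseteq R$, and conditioning set $C$. Fix $x_C$ and let $P$ be the corresponding slice map. A function $q(z,x_D)$ is interior to $P\Lambda^*$ exactly when every $q(\cdot,x_D)$ is interior to $\Lambda$. There are two cases for $Pg_{k,y}$.

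(i) Suppose $x_C$ differs from $y$ on $W_k\cap C$, or $\tau$ does not see $W_k$. Then $Pg_{k,y}$ is interior to $P\Lambda^*$. Indeed, in the first situation only terms with $J\ne\emptyset$ are summed. In the second, some $c\in W_k$ is summed out; pair the terms that differ at $c$ and use (5).

(ii) Otherwise $(Pg_{k,y})(\cdot,x_D)=2^rh_{k,J}$, where $J=\{c\in W_k\cap D:x_c\ne y_c\}$ and $r$ is the number of variables summed out.

Now let $\tau\in\Sigma$ and consider case (ii). Each factor of the slice involves a single variable, a pair $\{c,\iota_k(c)\}$ or, if $k=0$, the pair $\{a,b\}$. If $\tau$ cuts none of these pairs, the slice is a product along the two sides of $\tau$.

If $\tau$ cuts one of them, take $l$ from (C2). Let $y'$ agree with $x_C$ on $C$ and with $y$ elsewhere. Then $g_{l,y'}$ is also in case (ii), and $(Pg_{l,y'})(\cdot,x_D)=2^rh_{l,J\cap W_l}$. By (4) when $J=\emptyset$, and by (5) otherwise, $Pg_{k,y}-tPg_{l,y'}$ is interior to $P\Lambda^*$.

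By downward induction on $k$, each $Pg_{k,y}$ is a product, or an interior point of $P\Lambda^*$, or such an interior point plus a positive multiple of some $Pg_{l,y'}$ that is a product. The same is true for $\tau\in\Sigma$ whose scope does not contain $S$: by Lemma 2, the strictly positive function $Pg_{k,y}$ is then interior.

*The credal set.* Add $\varepsilon>0$ to every one-variable factor of every generator of $\Lambda^*$. Let $K$ be generated by these perturbed functions and all $g_{k,y}$. The resulting credal set is positive and finitely generated.

Only finitely many interior points were used above. Each is a combination, with strictly positive coefficients, of slices of generators of $\Lambda^*$ that span the whole space. For small $\varepsilon$ it is therefore a nonnegative combination of slices of the perturbed generators, and these are still factorized. So every statement of $\Sigma$ holds.

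*Failure of $\sigma$.* Choose $\kappa$ with $s\theta_0<\kappa<s+1$, so that $v_0\notin\Lambda_\kappa$. By (C1) and the two cases above, the slices $g_{k,y}[S|x_E]$ lie in $\Lambda\subseteq\Lambda_\kappa$ or are positive multiples of $v_0$, and the latter do occur. The slice $h$ of a perturbed generator has $h(e_i)/h(0)$ equal to $(1+\varepsilon)/\varepsilon$ or $(s+1+\varepsilon)/(1+\varepsilon)$ for some $i$. So $h\in\Lambda_\kappa$ for small $\varepsilon$.

Suppose $v_0=\sum_j(\lambda_jv_0+h_j)$ with $\lambda_j\ge0$ and $h_j\in\Lambda_\kappa$. Then $\sum_jh_j$ is a multiple of $v_0$ lying in $\Lambda_\kappa$, so every $h_j$ is zero. Thus $v_0$ spans an extreme ray of $K[S|x_E]$. It is not a product along $(A,B)$, because of the factor $2^{z_az_b}$. □

### 3.3. Completeness

**Theorem 2.** *A set $M$ of statements is the model of a positive credal set if and only if it is closed under the basic rules, Refinement and Transfer. The credal set can then be chosen finitely generated as well.*

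**Proof.** Necessity follows from Theorem 1. Let $M$ be closed, and let $\sigma=\langle A,B|E\rangle\notin M$ have scope $S$. Some $a\in A$ and $b\in B$ lie in the same block of $(S|E)$, for otherwise $A$ would be a union of blocks.

Let $\mathcal F_0$ be the class of $E$ under $\sim_S$. List the classes strictly above it as $\mathcal F_1,\dots,\mathcal F_m$, in an order compatible with $\preceq_S$. Put $W_k=\operatorname{core}(\mathcal F_k)$, the least member of $\mathcal F_k$. For $c\in W_k$ choose $\iota_k(c)$ so that $(c,\iota_k(c))\in L(\mathcal F_k)$.

Condition (C1) holds, because $W_0\subseteq E$, while $W_k\subseteq E$ places $\mathcal F_k$ below $\mathcal F_0$.

For (C2), let $\tau\in M$ have conditioning set $C$ and see $W_k$. The set $D=W_k\cup C$ lies in some $\mathcal F_l$ with $l\ge k$, and $W_l\subseteq D$. It remains to show that if $l=k$, then $\tau$ cuts none of the relevant pairs.

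If $\tau$ cuts $\{c,\iota_k(c)\}$, then (1) gives a statement with scope $S\cup c$ and conditioning set $D\setminus c$ that cuts the same pair. This contradicts $(c,\iota_k(c))\in L(D)$. If $k=0$ and $\tau$ cuts $\{a,b\}$, then (1) gives a statement with scope $S$ and conditioning set $D$ that cuts $\{a,b\}$. Transfer replaces $D$ by $E$, contradicting the choice of $a$ and $b$.

Lemmas 3 and 1 complete the proof. □

## 4. Credal sets with zero lower probabilities

### 4.1. Chain and Descent

Given a set $M$ of statements and subsets $C,D$ of $N\setminus S$, write
$$C\to_SD\quad\text{if}\quad C\subseteq D\ \text{ or }\ \langle S,C\setminus D|D\rangle\in M.$$
We call this a *move*, and write $\leadsto_S$ for the transitive closure.

**Chain:** $\langle A,B|C\rangle\Rightarrow\langle A,B|E\rangle$, if a sequence of moves $\to_{A\cup B}$ leads from $C$ to $E$ and all sets in it contain $E$.

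With a single move, Chain reads
$$\langle A,B|D\cup E\rangle\wedge\langle A\cup B,D|E\rangle\Rightarrow\langle A,B|E\rangle.$$
For stochastic independence this follows from Contraction and the basic rules. We also need an auxiliary rule, which by itself is not sound when lower probabilities can vanish.

**Cycle:** $\langle A,B|C\rangle\Rightarrow\langle A,B|D\rangle$, if $C\leadsto_{A\cup B}D$ and $D\leadsto_{A\cup B}C$.

Chain is a special case of Cycle. Take the statements of $M$ whose conditioning sets contain $E$, and let $M^E$ be their closure under the basic rules, Refinement and Cycle. All conditioning sets in $M^E$ contain $E$.

**Descent:** infer $\langle A,B|E\rangle$ from $M$, if $\langle A,B|E\rangle\in M^E$.

**Theorem 3.** *The model of any credal set is closed under Chain. The model of a finitely generated credal set is closed under Descent.*

**Proof.** Fix $E$ and $x_E$. For $C\supseteq E$ and $T$ disjoint from $C$, let $H(T|C)$ be the sum of the cones $K[T|x_C]$ over all $x_C$ that extend $x_E$. Let $M_H$ consist of the statements $\langle A,B|C\rangle$ with $C\supseteq E$ such that $H(A\cup B|C)$ splits along $(A,B)$. It contains every statement of the model whose conditioning set contains $E$.

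If $C\subseteq D$ and $T'\cup D\subseteq T\cup C$, then $H(T'|D)$ is a sum of images of $H(T|C)$ under slice maps. These maps preserve products, so $M_H$ is closed under the basic rules.

Next, $C\subseteq D$ gives $H(S|C)\subseteq H(S|D)$, because $p[S|x_C]$ is a sum of slices $p[S|x_D]$. If $\langle S,C\setminus D|D\rangle\in M_H$, then
$$H(S|C)\subseteq H(S|C\cup D)\subseteq H(S|D),$$
because fixing $x_{C\setminus D}$ in a product $f(x_S)g(x_{C\setminus D})$ yields a nonnegative multiple of its marginal. So $H(S|\cdot)$ never shrinks along moves of $M_H$, and $M_H$ is closed under Cycle.

If $\mathbb K$ is finitely generated, so is each $H(T|C)$. Then $M_H$ is closed under Refinement, by the extreme point argument in Theorem 1.

Finally, $H(T|E)=K[T|x_E]$. So a statement with conditioning set $E$ that belongs to $M_H$ for every $x_E$ holds in $\mathbb K$. Both claims follow. □

### 4.2. Building counterexamples

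We first remove the conditioning set of the statement to be refuted. Let $M/E$ consist of the statements $\langle A,B|C\setminus E\rangle$, over $N\setminus E$, such that $\langle A,B|C\rangle\in M$ and $E\subseteq C$.

**Lemma 4.** *Let $M$ be closed under the basic rules. A counterexample to $(M/E,\langle A,B|\emptyset\rangle)$ extends, with binary variables in $E$, to a counterexample to $(M,\langle A,B|E\rangle)$. Finite generation is preserved.*

**Proof.** Place the given cone on the event $X_E=0$, and add all point masses with $x_E\ne0$. Then $\langle A,B|E\rangle$ fails at $x_E=0$.

Take $\langle A',B'|C\rangle\in M$. If some variable of $E$ is summed out, its slice cones contain all point masses, and so they split. Otherwise each slice cone is generated by point masses and, possibly, a slice cone of the given counterexample multiplied by a point mass. The latter splits trivially if $A'\subseteq E$ or $B'\subseteq E$. In the remaining case it splits because $\langle A'\setminus E,B'\setminus E|C\cup E\rangle\in M$ by (1). □

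Now let $\sigma=\langle A,B|\emptyset\rangle$ have scope $S$. For $i\in S$ let $X_i=(Z_i,Y_i)$, with $Z_i\in\{0,1\}$ and $Y_i\in\{-1,1\}$. The other variables are binary, with joint configuration $x\in\{0,1\}^R$. Put
$$\mathcal U=\{W\subseteq R:\ W\leadsto_S\emptyset\text{ does not hold}\}.$$
This family is closed under moves, and $\emptyset\notin\mathcal U$.

An attachment $(W,\iota)$ and positive *masses* $\mu(c)$, for $c\in W$, define a *gadget on* $W$. With $J=\{c:x_c=1\}$, it is the function
$$g(z,x)=\begin{cases}w_{\iota,J}(z)\prod_{c\in J}\mu(c)&\text{if } J\subseteq W,\\ 0&\text{otherwise.}\end{cases}$$
In particular $g(\cdot,0)$ is the constant function $\mathbf 1$. Let $\Lambda$ be either $\Lambda_{s+1}$ or $\Lambda_>=\bigcup_{\kappa>s}\Lambda_\kappa$. Both cones are generated by factorized functions, and neither contains $\mathbf 1$.

**Lemma 5.** *Let $M$ be closed under the basic rules and Chain. Let $Q$ be a cone of nonnegative functions of $y\in\{-1,1\}^S$ that does not split along $(A,B)$, but splits along $(A',B')$ whenever $\langle A',B'|\emptyset\rangle\in M$ has scope $S$. Let $\mathcal G$ be a family of gadgets such that:*

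- *(G1) The sets $W$ that carry gadgets of $\mathcal G$ are exactly the members of $\mathcal U$.*
- *(G2) If $g\in\mathcal G$, $x\neq0$ and $g(\cdot,x)\ne0$, then $g(\cdot,x)$ and $\mathbf 1+g(\cdot,x)$ belong to $\Lambda$.*
- *(G3) If $g\in\mathcal G$ is a gadget on $W$, and $\tau\in M$ has conditioning set $C$ and sees $W$, then there is $g'\in\mathcal G$ on a subset of $W\cup C$ whose attachment is not cut by $\tau$, with $g(\cdot,x)-g'(\cdot,x)\in\Lambda$ whenever $x_C=0$.*

*Then the cone generated by $\Lambda^*$, the functions $g\otimes\delta_y$ with $g\in\mathcal G$, and the functions $\mathbf 1(z)q(y)\delta_0(x)$ with $q\in Q$, gives a counterexample to $(M,\sigma)$.*

**Proof.** Take $\tau=\langle A',B'|C\rangle\in M$ and a configuration of $X_C$, with slice map $P$. By Lemma 2 we may assume that the scope of $\tau$ contains $S$. If $x_C\ne0$, then (G2) shows that the slice cone is $P\Lambda^*$, which splits. So let $x_C=0$.

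Consider $g\otimes\delta_y$, with $g$ a gadget on $W$. If $\tau$ does not see $W$, some variable of $W$ is summed out, and the slice lies in $P\Lambda^*$ by (G2). If $\tau$ sees $W$, then by (G3) the slice is the product $P(g'\otimes\delta_y)$ plus a member of $P\Lambda^*$.

Consider $\mathbf 1(z)q(y)\delta_0(x)$. If $C\in\mathcal U$, take $g\in\mathcal G$ on $C$. The slice is then $\sum_yq(y)P(g\otimes\delta_y)$, and each term is factorized. Let $C\notin\mathcal U$. If $S$ lies within one side of $\tau$, the slice is a product. Otherwise (1) and Chain give $\langle A'\cap S,B'\cap S|\emptyset\rangle\in M$, and splitting $q$ within $Q$ splits the slice. Hence $\tau$ holds.

By (G1) and (G2), every member of the marginal cone on $S$ has the form $\mathbf 1\otimes q+r$, with $q\in Q$ and $r(\cdot,y)\in\Lambda$ for all $y$. Suppose $\mathbf 1\otimes q=\sum_j(\mathbf 1\otimes q_j+r_j)$. Then $\sum_jr_j(\cdot,y)$ is a constant function in $\Lambda$, so all $r_j$ vanish. If $\sigma$ held, $Q$ would therefore split along $(A,B)$. □

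### 4.3. Completeness for convex credal sets

**Theorem 4.** *A set $M$ of statements is the model of a convex credal set, not necessarily closed, if and only if it is closed under the basic rules and Chain.*

**Proof.** Necessity follows from Theorem 3. If $M$ is closed under these rules, so is $M/E$. By Lemmas 1 and 4 it suffices to refute a statement $\langle A,B|\emptyset\rangle\notin M$. We apply Lemma 5 with $\Lambda=\Lambda_>$.

*The gadgets.* Let $\mathcal G$ contain all gadgets on members of $\mathcal U$. Condition (G1) is immediate, and (G2) follows from (2).

For (G3), let $\tau=\langle A',B'|C\rangle$ see $W$. If both sides meet $S$, put $W'=W$. Otherwise say $S\subseteq A'$, and put $W'=(W\cap A')\cup C$; then $W\to_SW'$ by (1), so $W'\in\mathcal U$. In either case each $c\in W'\setminus C$ can be attached to an element of $S$ on its own side of $\tau$. Attach the other elements of $W'$ arbitrarily, and let $g'$ have this attachment.

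At $x=0$ the two gadgets agree. If $x\ne0$, $x_C=0$ and $g'(\cdot,x)\ne0$, then $g(\cdot,x)$ is nonzero, hence interior to $\Lambda_>$. So (G3) holds when the masses of $g'$ are small enough.

*The cone $Q$.* For a distribution $q$ on $\{-1,1\}^S$, let
$$\psi(q)=\sum_{a\in A,\,b\in B}\mathbb E_q[Y_aY_b].$$
Let $\Gamma$ be generated by the factorized distributions with $\psi\ge1/8$, let $u$ be uniform, and put
$$Q=\Gamma\cup\{\lambda u+\gamma:\lambda\ge0,\ \gamma\in\operatorname{int}\Gamma\}.$$
This is a convex cone. For $a\in A$ and $b\in B$, let $q_{ab}$ be the factorized distribution with mean $1/2$ at $a$ and $b$, and mean $0$ elsewhere. Then $\psi(q_{ab})=1/4$. Shifting each mean by a small $\pm\eta$ gives $2^s$ linearly independent members of $\Gamma$ with average $q_{ab}$. So $q_{ab}\in\operatorname{int}\Gamma$.

Any bipartition of $S$ other than $\{A,B\}$ has some $a\in A$ and $b\in B$ on the same side. For $\gamma\in\operatorname{int}\Gamma$ and small $\varepsilon>0$,
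$$\lambda u+\gamma=(\lambda u+\varepsilon q_{ab})+(\gamma-\varepsilon q_{ab}).$$
The first term is in $Q$ and is a product along that bipartition, and the second is in $\Gamma$. So $Q$ splits along it.

Every distribution $q\in Q$ equals $(1-\varepsilon)u+\varepsilon\gamma$ for some $\varepsilon\in(0,1]$ and some distribution $\gamma\in\Gamma$. Thus $\psi(q)\ge\varepsilon/8$, and all means are at most $\varepsilon$ in absolute value. If $q$ is a product along $(A,B)$, then $\psi(q)\le s^2\varepsilon^2$. This forces $\varepsilon\ge1/(8s^2)$ and $\psi(q)\ge1/(64s^2)$. Mixtures of such products obey the same bound. But $(1-\varepsilon)u+\varepsilon q_{ab}\in Q$ has $\psi=\varepsilon/4$, which can be arbitrarily small. So $Q$ does not split along $(A,B)$. □

### 4.4. Completeness for finitely generated credal sets

In the last proof, changing an attachment may require smaller masses. With finitely many gadgets the masses cannot decrease forever. We use Cycle to bound the number of changes.

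**Theorem 5.** *A set $M$ of statements is the model of a finitely generated credal set if and only if it is closed under the basic rules and Descent. Moreover, a set $M$ closed under the basic rules implies $\langle A,B|E\rangle$ in this class if and only if $\langle A,B|E\rangle\in M^E$.*

**Proof.** By Theorem 3 and Lemma 1, it suffices to build a counterexample when $M$ is closed under the basic rules and $\langle A,B|E\rangle\notin M^E$. By Lemma 4 we may replace $M$ with $M^E/E$. So assume that $M$ is closed under the basic rules, Refinement and Cycle, and that $\langle A,B|\emptyset\rangle\notin M$.

We apply Lemma 5 with $\Lambda=\Lambda_{s+1}$. Take $a\in A$ and $b\in B$ in the same block of $(S|\emptyset)$, and let $Q$ be the ray generated by $2^{y_ay_b}$. It remains to find a finite family $\mathcal G$.

For disjoint $I,F\subseteq R$, define
$$\rho(I,F)=2^n|I|+\#\{F'\subseteq R\setminus I:F\leadsto_{S\cup I}F'\}.$$
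This function has two properties.

- (a) If $I'\subsetneq I$, then $\rho(I',F')<\rho(I,F)$ for all $F$ and $F'$.
- (b) If $F\to_{S\cup I}F'$, then $\rho(I,F')\le\rho(I,F)$. Equality implies $F'\leadsto_{S\cup I}F$, and then by Cycle $(S\cup I|F)$ and $(S\cup I|F')$ have the same blocks.

We define one gadget for each listing, without repetitions, of the elements of each $W\in\mathcal U$. For $c$ on the list, let $I_c$ be the initial segment that ends with $c$, and let $F_c=W\setminus I_c$. Let $\beta_c$ be the block of $c$ in $(S\cup I_c|F_c)$. Fix an order on $S$. Let $\iota(c)$ be the first element of $\beta_c\cap S$, or the first element of $S$ if this intersection is empty. Put $\mu(c)=3^{n\rho(I_c,F_c)}$.

Condition (G1) is clear. Condition (G2) follows from (2), since the masses are at least one and $\varphi_{s+1}(\mathbf 1)=-1$.

For (G3), let $\tau$ have conditioning set $C$ and see $W$. Modify the list of $g$ as follows.

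1. Remove the elements of $C$ from the list, and append all of $C$ at its end.
2. While some $c\notin C$ on the current list has $\beta_c\cap S=\emptyset$, delete all of $\beta_c$.

The elements of $C$ come last, so they are never deleted. At a deletion, $M$ contains
$$\langle(S\cup I_c)\setminus\beta_c,\ \beta_c\,|\,F_c\rangle.\tag{6}$$
By (1), the set of listed elements then changes by a move $\to_S$, as it also does in the first step. So it stays in $\mathcal U$.

Let $g'$ be the gadget of the final list. For $c\notin C$ on that list, $c$ and $\iota(c)$ share a block of $(S\cup I_c|F_c)$, and $C\subseteq F_c$. By (1), $\tau$ does not cut this pair.

Now follow an element $d\notin C$ that survives a step. Either $I_d$ shrinks, or it is unchanged and $F_d$ makes a move $\to_{S\cup I_d}$. For the first step this is clear, as an unchanged $I_d$ means that $F_d$ becomes $F_d\cup C$. For a deletion that leaves $I_d$ unchanged, $d$ precedes $c$ and $I_d\subseteq I_c\setminus\beta_c$, so (6) gives $\langle S\cup I_d,\beta_c|F_d\setminus\beta_c\rangle\in M$. By (a) and (b), each step either preserves both $\iota(d)$ and $\mu(d)$, or divides $\mu(d)$ by at least $3^n$.

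Take $x$ with $x_C=0$. If $g'(\cdot,x)$ is zero or equals $g(\cdot,x)$, the difference is in $\Lambda$. Otherwise $g(\cdot,x)=\alpha w$ and $g'(\cdot,x)=\alpha'w'$, where $\alpha\ge3^n\alpha'$ and $w,w'$ satisfy (2). The values of $w$ and $w'$, and the numbers $\varphi_{s+1}(w)$ and $\varphi_{s+1}(w')$, all lie in $[1,3^n]$. Hence $\alpha w-\alpha'w'\in\Lambda$. □

## 5. The implication problem

**Corollary 1.** *In each of the three classes, $\Sigma$ implies $\sigma$ if and only if $\sigma$ can be derived from $\Sigma$ by the corresponding rules. Only premises whose scope contains the scope of $\sigma$ are needed. If the implication fails, the class contains a counterexample with at most four values per variable, and with binary variables in the positive class.*

**Proof.** Apply the constructions of Theorems 2, 4 and 5 to the closure of $\Sigma$. Every rule derives statements with scope $S$ using only statements whose scopes contain $S$. □

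This accounts for the failures found in Ref. [3, Examples 8 and 9]: in both Contraction and Intersection, the conclusion has a larger scope than either premise.

**Example 2.** The three classes have different implications. By Refinement, $\langle a,bc|\emptyset\rangle$ and $\langle b,ac|\emptyset\rangle$ imply $\langle c,ab|\emptyset\rangle$ for finitely generated and for positive credal sets. They do not for convex credal sets, as Chain never creates a new bipartition.

By Transfer, $\langle a,b|\emptyset\rangle$ and $\langle ab,c|\emptyset\rangle$ imply $\langle a,b|c\rangle$ for positive credal sets. They do not for finitely generated ones, as no basic consequence of these premises conditions on $c$. □

Call a class of convex credal sets *rich* if it contains all positive, finitely generated credal sets over binary variables. Our three classes are rich, and so is the class of closed convex credal sets.

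**Theorem 6.** *Deciding whether $\Sigma$ implies $\sigma$ is PSPACE-hard in every rich class. It is PSPACE-complete for positive, for convex, and for finitely generated credal sets.*

**Proof.** Membership: We use the fact that reachability in a graph with at most $2^n$ vertices can be decided with $O(n^2)$ space beyond that needed to test an edge [14].

We test whether $\sigma=\langle A,B|E\rangle$, with scope $S$, is in the closure of $\Sigma$, by recursion on $n-|S|$. Moves and links for $S$ depend only on statements with larger scope, which are tested recursively. Call a statement with scope $S$ *initial* if the basic rules derive it from a premise, or from a statement of the closure with larger scope. Initial statements can also be recognized recursively.

For convex credal sets, successive uses of Chain with the same scope merge into one. So $\sigma$ is in the closure exactly when some $\langle A,B|C\rangle$ is initial and moves lead from $C$ to $E$ within the supersets of $E$.

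For positive credal sets, $\sigma$ is in the closure exactly when each pair $a\in A$, $b\in B$ is cut by an initial statement whose conditioning set $C$ satisfies $C\sim_SE$.

For finitely generated credal sets, Theorem 5 lets us test membership in $M^E$, where $M$ is the closure of $\Sigma$ under the basic rules. We take as premises the members of $M$ whose conditioning sets contain the original $E$; by (1) these are recognized in polynomial time. The criterion is then the previous one, with mutual reachability by moves in place of $\sim_S$.

It remains to decide $\sim_S$. Call a class of $\preceq^t$ *unfinished* if it does not contain its core. We claim that an unfinished class $\mathcal F$ of $\preceq^t$ has $|L(\mathcal F)|\le n^2-t$. This is clear for $t=0$.

For $t\ge1$, the family $\mathcal F$ is not a class of $\preceq^{t-1}$, since its core would then have joined it. So some cycle within $\mathcal F$ uses a new pair $(C,\operatorname{core}(\mathcal F'))$, where $\mathcal F'\subseteq\mathcal F$ is an unfinished class of $\preceq^{t-1}$. As $\operatorname{core}(\mathcal F')\in\mathcal F$ and $\operatorname{core}(\mathcal F)\notin\mathcal F$, we have $L(\mathcal F)\subsetneq L(\mathcal F')$. The claim follows by induction.

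Thus $\preceq_S$ equals $\preceq^{n^2+1}$. Each $\preceq^{t+1}$ is a reachability relation whose edges are tested by enumerating a class of $\preceq^t$. Altogether the recursion has depth $O(n^3)$ and uses polynomial space at each level.

Hardness: Take a deterministic machine that always halts and decides a PSPACE-complete language in polynomial space, together with an input. Use one register for each tape cell, and two control registers $r$ and $r'$. The latter hold values $\mathrm{read}(q,h)$ or $\mathrm{write}(\beta,h,q',h')$, where $q,q'$ are machine states, $h,h'$ are head positions and $\beta$ is a symbol. Consider the following polynomially many instructions.

- If $r=\mathrm{read}(q,h)$ and cell $h$ holds $\alpha$, set $r'$ to the value $\mathrm{write}(\beta,h,q',h')$ prescribed by the machine, if there is one.
- If $r=\mathrm{write}(\beta,h,q',h')$, set cell $h$ to $\beta$.
- If $r=\mathrm{write}(\beta,h,q',h')$ and cell $h$ holds $\beta$, set $r'$ to $\mathrm{read}(q',h')$.
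- If $r'=\gamma$, set $r$ to $\gamma$.

No instruction tests the register that it sets. Start with the input on the tape, and with $r$ and $r'$ both holding the initial read value. At each moment at most one enabled instruction changes a register, and the resulting run simulates the machine. Let $R$ be the set of (register, value) pairs, and let $W_1,\dots,W_m\subseteq R$ be the successive contents of the registers.

Put $N=R\cup\{a,b\}$ and $\sigma=\langle a,b|\emptyset\rangle$. Let $\Sigma$ contain:

- the statement $\langle a,b|W_1\rangle$;
- for each instruction that sets register $j$ to $\beta$, the statement $\langle ab\cup D_1,D_2|\{(j,\beta)\}\rangle$, where $D_2$ contains the other pairs of register $j$, and $D_1$ contains the pairs of other registers that do not contradict the test;
- the statement $\langle ab,D|\emptyset\rangle$, where $D$ contains all pairs except those giving $r$ a value other than $\mathrm{read}(q,h)$ with $q$ accepting.

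If the machine accepts, (1) gives moves $W_1\to_{ab}\dots\to_{ab}W_m\to_{ab}\emptyset$. So $\sigma$ follows by Chain.

If it rejects, put $W_0=\emptyset$ and attach every element of every $W_k$ to $a$. Condition (C1) is clear. Only the first statement cuts $\{a,b\}$; it has conditioning set $W_1$ and cuts no attachment. For $k\ge1$, the statement of an instruction sees $W_k$ and cuts its attachment only if the instruction is enabled and changes a register. In that case $W_{k+1}\subseteq W_k\cup\{(j,\beta)\}$. The last statement sees no $W_k$ with $k\ge1$. So (C2) holds, and Lemma 3 gives a counterexample that belongs to every rich class. □

The last result follows the strategy used by Sagiv and Walecka [13] for database dependencies and by Studený [15] for stochastic independence.

**Theorem 7.** *In a rich class, no sound system of rules with a bounded number of antecedents is complete for all $N$.*

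**Proof.** Let $m\ge2$, and let $\Sigma_m$ consist of
$$\tau_0=\langle a,b|1\rangle,\qquad \tau_l=\langle ab,l\,|\,l+1\rangle\quad(1\le l<m),\qquad \tau_m=\langle ab,m|\emptyset\rangle.$$
By Chain, $\Sigma_m$ implies $\langle a,b|\emptyset\rangle$. This statement is not in the closure $M$ of $\Sigma_m$ under the basic rules. Let $M_j$ be the closure of $\Sigma_m\setminus\{\tau_j\}$ under the basic rules. We show that $M_j$ implies nothing outside itself.

Each scope in $M_j$ has at most three elements and carries only one bipartition, so $M_j$ is closed under Refinement. For a scope $S\ne ab$, every $c\in C$ has a link in $L(C)$. Then $\preceq_S$ is inclusion, and Transfer adds nothing.

For $S=ab$ there is nothing to transfer if $j=0$. For $j\ge1$ we must check that $\{1\}$ is alone in its class. Assign ranks as follows:

- rank $0$ to $\emptyset$, to $\{l\}$ for $j<l\le m$, and to $\{l,l+1\}$ for $j<l<m$;
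- rank $1$ to $\{1\}$;
- rank $l$ to both $\{l\}$ and $\{l-1,l\}$, for $2\le l\le j$;
- distinct ranks above $j$ to all other sets, in order of cardinality.

Ranks are monotone under inclusion. The family of rank $0$ has core $\emptyset$, the family of rank $l$ with $1\le l\le j$ has core $\{l\}$, and every other set is its own core. So the preorder defined by ranks contains $\preceq_{ab}$, and $\{1\}$ is alone in its class.

Thus $M_j$ is closed under Transfer. By the proof of Theorem 2, every statement outside $M_j$ has a counterexample in every rich class.

Any $m$ statements of $M$ lie in some $M_j\subseteq M$. So $M$ is closed under every sound rule with at most $m$ antecedents, and such rules cannot derive $\langle a,b|\emptyset\rangle$ from $\Sigma_m$. □

## 6. Conclusion

We have characterized the models of conditional strong independence for positive, for convex, and for finitely generated credal sets. In these classes no valid rule enlarges the scope of a statement. Beyond Symmetry, Decomposition and Weak Union, the rules change the conditioning set and, for positive or finitely generated credal sets, combine bipartitions of the same scope. The resulting calculi are not finitely axiomatizable, but unlike that of stochastic independence they are decidable.

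We have not characterized the models of closed convex credal sets that may have both zero lower probabilities and infinitely many extreme points. Their regular conditionals need not be closed, so our soundness proof for Descent does not apply to them. The hardness part of Theorem 6 and all of Theorem 7 do cover that class. Statements with overlapping sets of variables are also left for future work.
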